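# Exact Conditions for Safe Control of a Current-Limited Inverter on an Infinite Bus

Claude

*Autonomous unpublished manuscript*

## Abstract

An inverter that is controlled as a voltage source has to reach its setpoint without exceeding a current magnitude limit. Joswig-Jones and Zhang showed that these two requirements are compatible for a linearized model with a strictly dissipative state matrix and one unbounded input. Real inverter voltages, however, are bounded and depend nonlinearly on the control angle.

In this paper, we give a necessary and sufficient condition for their safety filter, strengthened to enforce exponential convergence, to be feasible at every state. It covers affine systems of any dimension with a ball-shaped safe set and compact convex or polyhedral input limits. The condition is the same for all feasible setpoints and yields an explicit rate that cannot be improved in general. We then remove the small-angle assumption for an inverter with fixed voltage magnitude $V$ and current limit $r$, connected to an infinite bus $E$ through an impedance $Z=R+jX$ with $R,X>0$. A feasible setpoint can be safely tracked from every safe state if and only if $E\le V+Rr$. When $|V-E|<|Z|r<V+E$, continuous static feedback achieves this for every feasible setpoint if and only if $\sqrt{(V-Rr)^2+X^2r^2}\le E\le V+Rr$.

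**Keywords:** current limits, input constraints, grid-interfacing inverter, control barrier function, control Lyapunov function

## 1. Introduction

A growing share of electric generation reaches the grid through power electronic inverters. These devices are increasingly asked to behave as voltage sources, yet their switches tolerate very little overcurrent. An inverter controller must therefore protect the device at all times while still driving it to its setpoint.

Safety filters address this by projecting a nominal input onto the inputs that satisfy a control barrier function (CBF) constraint and a control Lyapunov function (CLF) constraint [2]. This requires the two constraints to have a common solution. The closest work to ours is that of Joswig-Jones and Zhang [1], whose main theorem gives a safe and stabilizing control for $\dot x=Ax+Bu$ when $A+A^\top\prec0$ and $A^{-1}B\neq0$. Their input is scalar and unbounded, and the model relies on a small-angle assumption. On the nonlinear model, their simulations show small limit violations and incomplete convergence.

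Other filters treat more detailed converter models. The certificates in [3] come from sum of squares programs, which are solved separately for each system. The methods in [4]–[6] limit the current of grid-forming converters, and [5], [6] include modulation limits, but they do not impose a CLF constraint. Trajectory optimization is applied to a nonlinear model in [7], where conditions for convergence are left open.

Compatibility has also been studied in general. Two Lyapunov constraints can conflict even for a linear system [8]. Exact tests for a given CLF and CBF are available [9], [10], but the pair, and hence the test, changes with the setpoint. Explicit feasibility conditions for linear systems are derived in [11] for affine barriers and for the exterior of one ellipsoid, without a CLF constraint.

In this work we strengthen the theorem of [1] in two ways. First, for affine systems with compact convex or polyhedral input limits, we characterize when the filter is feasible at every state with some exponential rate. Second, for the nonlinear infinite-bus model with angle-only control, we find the exact threshold for safe tracking. Under an additional inequality we give an explicit continuous feedback. We also show that some setpoints on the current limit admit no continuous static feedback, an obstruction that the small-angle model of [1] does not exhibit.

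Several ideas in the proofs are borrowed. Testing compatibility through weighted sums of constraints follows [8], [9]. Shrinking an invariant set toward a reference is due to Blanchini and Miani [12], and checking dissipativity only on $\ker B^\top$ goes back to Barmish [13]. Topological obstructions to continuous feedback, and sampling as a way around them, appear in [14], [15].

Section 2 describes the models and Section 3 states the results. Sections 4 and 5 contain the proofs. Section 6 evaluates the conditions for two inverters, and Section 7 concludes.

## 2. System Model and Control Objective

### 2.1 Inverter Model

We use the balanced three-phase inverter of [1], connected to an infinite bus through an *RL* branch. Identify the dq plane with $\mathbb C$, with inner product $\langle y,z\rangle=\operatorname{Re}(\bar yz)$. The current $x=I_{\rm d}+jI_{\rm q}$ obeys

$$L\dot x=-Zx+Ve^{j\delta}-E,\qquad Z=R+jX,\quad X=\omega L.\tag{1}$$

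Here $R,L,\omega,V,E$ are positive constants and the angle $\delta$ is the input.

We also study the general affine system

$$\dot x=f(x,u)=Ax+Bu+d,\qquad x\in\mathbb R^n,\quad u\in\mathcal U\subseteq\mathbb R^m.\tag{2}$$

We assume throughout that $\mathcal U=\mathcal U_0+\operatorname{cone}\{q_1,\dots,q_l\}$, where $\mathcal U_0$ is nonempty, compact and convex, and $l\ge0$. This includes all nonempty compact convex sets and polyhedra, and in particular $\mathbb R^m$.

Two inverter models have this form, both with $Ax=-Zx/L$:

- The *small-angle model* has $u=\delta\in\mathbb R$, $B=(0,V/L)^\top$ and $d=((V-E)/L,0)^\top$. The case $V=E$ is the model analyzed in [1].
- The *modulation-limited model* replaces $Ve^{j\delta}$ in (1) by an input $v$ with $|v|\le V$.

### 2.2 Safety and Stability

Let $r>0$ be the current limit, let $h(x)=r^2-\|x\|^2$, and let $\mathcal S=\{x: h(x)\ge0\}$. A reference $(x^*,u^*)$ is *feasible* if $x^*\in\mathcal S$, $u^*\in\mathcal U$ and $f(x^*,u^*)=0$. It may lie on $\partial\mathcal S$. For (1), this means that $x^*=(Ve^{j\delta^*}-E)/Z\in\mathcal S$, where we take $\delta^*\in(-\pi,\pi]$.

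Input signals are measurable and locally bounded. A feasible reference is *safely trackable* if, from every $x_0\in\mathcal S$, some input keeps $x(t)\in\mathcal S$ and gives $x(t)\to x^*$.

A static feedback is *safe and stabilizing* if, from every $x_0\in\mathcal S$, the closed loop has a solution that stays in $\mathcal S$ for all $t\ge0$, and all such solutions converge to $x^*$. An angle feedback is called continuous if $e^{j\delta(x)}$ is continuous.

Most of our constructions give the stronger property

$$x(t)\in\mathcal S\quad\text{and}\quad\|x(t)-x^*\|\le e^{-\gamma t/2}\|x_0-x^*\|\qquad\text{for all }t\ge0.\tag{3}$$

## 3. Current Limiting Safety Filter

### 3.1 Safety Filter Formulation

Let $W(x)=\|x-x^*\|^2$. For gains $\alpha\ge\gamma>0$, set $\phi(s)=\max(\alpha s,\gamma s)$. The safety filter is

$$\bar u(x)=\arg\min_{u\in\mathcal U}\ \|u-u_{\rm nom}(x)\|^2\tag{QP}$$

subject to

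$$a(x,u):=2x^\top f(x,u)-\phi(h(x))\le0,\tag{CBF}$$

$$b(x,u):=2(x-x^*)^\top f(x,u)+\gamma W(x)\le0.\tag{CLF}$$

At $x=x^*$ we apply $u^*$, which satisfies both constraints.

On $\mathcal S$, (CBF) is the constraint $\dot h\ge-\alpha h$ of [1]. Outside $\mathcal S$ it makes an overcurrent decay at rate $\gamma$. The constraint (CLF) tightens the requirement $\dot W\le0$ of [1] to $\dot W\le-\gamma W$. Consequently, any solution that starts in $\mathcal S$ and meets both constraints for almost every $t$ satisfies (3).

### 3.2 Safety Filter Feasibility

Only the directions in which the input has limited authority matter. These form the compact set

$$\mathcal D=\{\xi:\ \|\xi\|=1,\ \xi^\top Bq_i\ge0\text{ for all }i\}.$$

For $\xi\in\mathcal D$, the minimum $\beta(\xi)=\min_{u\in\mathcal U}\xi^\top(Bu+d)$ is attained in $\mathcal U_0$ and is continuous in $\xi$. Define the damping and the unavoidable outward drift by

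$$k(\xi)=-\xi^\top A\xi,\qquad c(\xi)=\max\{0,\beta(\xi)/r\}.$$

Our condition is

$$k(\xi)>0\quad\text{and}\quad c(\xi)\le k(\xi)\qquad\text{for all }\xi\in\mathcal D.\tag{4}$$

When it holds, let

$$\gamma_\pm(\xi)=k(\xi)\pm\sqrt{k(\xi)^2-c(\xi)^2},\qquad\bar\gamma=\min_{\mathcal D}\gamma_+>0,\qquad\underline\alpha=\max_{\mathcal D}\gamma_-.$$

If $\mathcal D$ is empty, set $\bar\gamma=\infty$ and $\underline\alpha=0$.

**Theorem 1.** *Consider (2) with any feasible reference.*

*(i) There are gains for which (QP) is feasible at every $x\in\mathbb R^n$ if and only if (4) holds.*

*(ii) Under (4), all gains with $0<\gamma\le\bar\gamma$ and $\alpha\ge\max(\gamma,\underline\alpha)$ have this property. For these gains, from every $x_0\in\mathcal S$ some bounded input achieves (3).*

*(iii) Suppose in addition that $c<k$ on $\mathcal D$, that $\gamma<\bar\gamma$ and $\alpha>\max(\gamma,\underline\alpha)$, and that $u_{\rm nom}$ is continuous. Then $\bar u$ is bounded and continuous on $\mathcal S\setminus\{x^*\}$. The filtered system has a solution on $[0,\infty)$ from every $x_0\in\mathcal S$, and all such solutions satisfy (3).*

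Condition (4) does not involve the reference, so one check covers all feasible setpoints. The proof of necessity uses each constraint separately. Thus, if each constraint can be met on its own at every state, then both can be met together after adjusting the gains.

For $\mathcal U=\mathbb R^m$ and $d=0$, we have $c=0$ and $\underline\alpha=0$, and (4) only asks that $\xi^\top A\xi<0$ for unit vectors $\xi\in\ker B^\top$. This contains the theorem of [1] and allows several inputs and unstable $A$. If $A+A^\top\prec0$ and $d=0$, then (4) holds for every input set of our form that contains $0$.

The next result gives the exact hypothesis for the conclusion of [1] when no rate is required. It also shows that $\bar\gamma$ is sharp.

**Proposition 1.** *(i) Let $\mathcal U=\mathbb R^m$ and $d=0$. A feasible reference is safely trackable if and only if $(A,B)$ is stabilizable and $\xi^\top A\xi\le0$ on $\ker B^\top$.*

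*(ii) For the small-angle model with $0<V-E\le Rr$ and $X\ge R$,*

$$\bar\gamma=\frac{R+\sqrt{R^2-(V-E)^2/r^2}}{L}.$$

*There is a feasible reference such that, for all $\alpha\ge\gamma>\bar\gamma$, (QP) is infeasible at some point of $\partial\mathcal S$.*

### 3.3 Removing the Small-Angle Assumption

In (1) the voltage is confined to a circle, so the constraints are not convex in the input. For this model we define $a(x,\delta)$ and $b(x,\delta)$ with $\alpha=\gamma=R/L$. In particular,

$$La(x,\delta)=2\langle x,Ve^{j\delta}-E\rangle-R(|x|^2+r^2).\tag{5}$$

Let $J$ be the closed interval with endpoints $0$ and $\delta^*$, and consider the feedback

$$\hat\delta(x)=\arg\min\{|\delta-\delta^*|:\ \delta\in J,\ a(x,\delta)\le0\}.\tag{6}$$

Since (5) is a sinusoid in $\delta$, evaluating (6) needs no iterative solver.

**Theorem 2.** *Consider (1) with any feasible reference.*

*(i) The reference is safely trackable if and only if $E\le V+Rr$. In that case some angle satisfies (CBF) and (CLF) at every state, and (3) can be achieved for every $\gamma\in(0,R/L)$.*

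*(ii) Suppose that $\Delta:=\max(E-V,\ V-E\cos\delta^*)\le Rr$. Then (6) is well defined, continuous, safe and stabilizing, and it achieves (3) with $\gamma=R/L$. It is locally Lipschitz if $\Delta<Rr$.*

*(iii) Suppose that $|x^*|=r$, $0<\delta^*<\pi$ and $V-E\cos\delta^*>Rr$. Then no continuous static angle feedback is safe and stabilizing.*

Together, these three parts determine when continuous feedback covers the whole operating range.

**Corollary 1.** *Let $|V-E|<|Z|r<V+E$. Every feasible reference of (1) admits a continuous, safe and stabilizing static angle feedback if and only if*

$$\sqrt{(V-Rr)^2+X^2r^2}\ \le\ E\ \le\ V+Rr.\tag{7}$$

*Proof.* The feasible references are those with $|\delta^*|\le\delta_m$, where $\delta_m\in(0,\pi)$ solves $|Ve^{j\delta_m}-E|=|Z|r$. Among them, $V-E\cos\delta^*$ is largest at $\delta^*=\delta_m$, where it equals $(V^2-E^2+|Z|^2r^2)/(2V)$. This is at most $Rr$ exactly when the left inequality in (7) holds. Sufficiency now follows from Theorem 2(ii), and necessity from parts (i) and (iii). ∎

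For $V=E$, condition (7) reads $|Z|^2r\le2RV$. The small-angle model imposes no such restriction.

## 4. Proofs of Theorem 1 and Proposition 1

For $\lambda\in[0,1]$, write

$$p=x-\lambda x^*,\qquad\rho=(1-\lambda)r.$$

The proof rests on two lemmas. The first bounds a weighted sum of the constraints by a single barrier constraint for the ball with center $\lambda x^*$ and radius $\rho$. The second shows that this single constraint can be met.

**Lemma 1** (Combining the constraints). *For any dynamics $f$, any $x^*\in\mathcal S$, and all $x$, $u$ and $\lambda\in[0,1]$,*

$$(1-\lambda)a(x,u)+\lambda b(x,u)\le2p^\top f(x,u)-\phi(\rho^2-\|p\|^2).$$

**Lemma 2** (Meeting the combined constraint). *Under the hypotheses of Theorem 1(ii), for every $M>0$ there is a compact convex set $\mathcal U_M\subseteq\mathcal U$ such that*

$$\min_{u\in\mathcal U_M}2p^\top f(p+\lambda x^*,u)\le\phi(\rho^2-\|p\|^2)$$

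*whenever $\|p\|\le M$ and $\lambda\in[0,1]$.*

We first deduce Theorem 1 from these lemmas.

*Necessity.* Suppose (QP) is feasible everywhere, and let $\xi\in\mathcal D$. At $x=r\xi$, (CBF) gives $\beta(\xi)\le rk(\xi)$. At $x=x^*+s\xi$ with $s>0$, (CLF) gives

$$2s\big(\xi^\top Ax^*+\beta(\xi)\big)\le(2k(\xi)-\gamma)s^2.$$

Letting $s\to\infty$ yields $2k(\xi)\ge\gamma>0$. Hence (4) holds.

*Sufficiency.* Let $M\ge\|x\|+r$. The function $(1-\lambda)a+\lambda b$ is affine in each of $u$ and $\lambda$, and both range over compact convex sets. The minimax theorem [16] and the two lemmas give

$$\min_{u\in\mathcal U_M}\max(a,b)=\max_{\lambda\in[0,1]}\ \min_{u\in\mathcal U_M}\big[(1-\lambda)a+\lambda b\big]\le0.\tag{8}$$

This proves (i) and the first claim of (ii).

*Trajectories.* For $\|x\|\le2r$, let

$$F(x)=\{f(x,u):\ u\in\mathcal U_{3r},\ a(x,u)\le0,\ b(x,u)\le0\}.$$

By (8), $F$ has nonempty convex values, and its graph is compact. For such a map, $\dot x\in F(x)$ has a solution that can be continued until it reaches the boundary of the domain [17]. Filippov's selection lemma [18] realizes this solution by a measurable input in $\mathcal U_{3r}$ that meets both constraints almost everywhere. Starting in $\mathcal S$, the solution stays in $\mathcal S$. It therefore exists for all time and satisfies (3), which proves (ii).

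*The filtered system.* Choose $\gamma'\in(\gamma,\bar\gamma)$ and $\alpha'$ with $\max(\gamma',\underline\alpha)\le\alpha'<\alpha$. Let $x\in\mathcal S\setminus\{x^*\}$. An input that is feasible for the gains $(\alpha',\gamma')$ has $b<0$ and $a\le0$, and it has $a<0$ if $h(x)>0$.

If $h(x)=0$, some other input has $a<0$. This follows from $c<k$ when $x/r\in\mathcal D$, and otherwise $a$ is unbounded below on $\mathcal U$. A small step toward that input makes both inequalities strict. Thus the open set $\mathcal O$ of strictly feasible states contains $\mathcal S\setminus\{x^*\}$.

By (8) and continuity of $u_{\rm nom}$, the filter $\bar u$ is bounded on bounded sets. Suppose $x_i\to x\in\mathcal O$. Every limit point of $\bar u(x_i)$ is feasible at $x$. It is also no farther from $u_{\rm nom}(x)$ than any strictly feasible input, because such an input remains feasible at $x_i$ for large $i$. Strictly feasible inputs are dense in the feasible set, so the limit point is the unique minimizer $\bar u(x)$. Hence $\bar u$ is continuous on $\mathcal O$.

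Peano's theorem gives a maximal solution in $\mathcal O$ from each $x_0\in\mathcal S\setminus\{x^*\}$. It stays in $\mathcal S$ and has bounded speed. Therefore it either exists for all time or reaches $x^*$, where it can be continued as a constant. Every closed-loop solution meets both constraints, which proves (iii). ∎

### 4.1 Proof of Lemma 1

Expanding the squares gives

$$\rho^2-\|p\|^2=(1-\lambda)h(x)-\lambda W(x)-\lambda(1-\lambda)h(x^*).\tag{9}$$

Since $h(x^*)\ge0$, and $\phi$ is increasing and convex with $\phi(-W)=-\gamma W$,

$$\phi(\rho^2-\|p\|^2)\le(1-\lambda)\phi(h(x))-\lambda\gamma W(x).$$

The claim follows because $(1-\lambda)x+\lambda(x-x^*)=p$. ∎

### 4.2 Proof of Lemma 2

Let $\mathcal C=\{p:\ p^\top Bq_i\ge0\text{ for all }i\}$, and define

$$G(p,\lambda)=\min_{u\in\mathcal U_0}2p^\top f(p+\lambda x^*,u)-\phi(\rho^2-\|p\|^2).$$

We first show that $G\le0$ for $p\in\mathcal C$. For such $p$, the minima over $\mathcal U_0$ and $\mathcal U$ agree. The case $p=0$ is immediate, so let $p=s\xi$ with $s>0$ and $\xi\in\mathcal D$. Let $\hat u$ attain $\beta(\xi)$, and take $u=\lambda u^*+(1-\lambda)\hat u\in\mathcal U$. Since $f(x^*,u^*)=0$,

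$$f(p+\lambda x^*,u)=Ap+(1-\lambda)(B\hat u+d).$$

With $k$ and $c$ evaluated at $\xi$, this gives

$$2p^\top f\le-2ks^2+2cs\rho.\tag{10}$$

The number $\eta=\max(\gamma,\gamma_-(\xi))$ lies in both $[\gamma,\alpha]$ and $[\gamma_-(\xi),\gamma_+(\xi)]$. The second inclusion says that $c^2\le\eta(2k-\eta)$, so $2cs\rho\le\eta\rho^2+(2k-\eta)s^2$. Therefore

$$2p^\top f\le\eta(\rho^2-s^2)\le\phi(\rho^2-s^2).$$

Now let $\|p\|\le M$ be arbitrary, and set $\mu(p)=\max\{0,-p^\top Bq_1,\dots,-p^\top Bq_l\}$. Hoffman's bound [19] provides a constant $H$ with $\operatorname{dist}(p,\mathcal C)\le H\mu(p)$ for all $p$. On the ball $\|p\|\le M$, the function $G$ has a Lipschitz constant $\kappa$ in $p$ that is independent of $\lambda$. Projection onto the cone $\mathcal C$ does not increase the norm, so $G(p,\lambda)\le\kappa H\mu(p)$.

Replacing $\mathcal U_0$ by

$$\mathcal U_M=\mathcal U_0+\kappa H\operatorname{conv}\{0,q_1,\dots,q_l\}$$

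lowers the minimum in $G$ by $2\kappa H\mu(p)$, which proves the lemma. ∎

### 4.3 Proof of Proposition 1

*Part (i), necessity.* Suppose a unit vector $\xi\in\ker B^\top$ has $\xi^\top A\xi>0$. From $x_0=r\xi$, the quantity $\xi^\top x$ immediately exceeds $r$, whatever the input.

If $(A,B)$ is not stabilizable, there is $w\neq0$ with $w^{\sf H}B=0$ and $w^{\sf H}A=sw^{\sf H}$, where $\operatorname{Re}s\ge0$. Then $w^{\sf H}(x(t)-x^*)=e^{st}w^{\sf H}(x_0-x^*)$, which fails to tend to zero for some $x_0\in\mathcal S$.

*Part (i), sufficiency.* Let $\Pi$ be the orthogonal projector onto $\ker B^\top$, let $\Pi'=I-\Pi$, and set

$$N=\Pi A-\Pi'A^\top\Pi-\Pi'.$$

Since $\Pi(A-N)=0$, we have $N=A-BK$ for some $K$. Moreover,

$$x^\top Nx=(\Pi x)^\top A(\Pi x)-\|\Pi'x\|^2\le-\|\Pi'x\|^2.$$

A left eigenvector of $N$ whose eigenvalue has nonnegative real part must therefore be annihilated by $B^\top$. It would then be a left eigenvector of $A$ with the same eigenvalue, contradicting stabilizability. Hence $\|e^{Nt}\|\le Ce^{-2\nu t}$ for some $C\ge1$ and $\nu>0$.

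Apply $u=-Kx$, which does not increase $\|x\|$, until $\|x\|\le r/(2C)$. Then restart the clock and use

$$u=(1-e^{-\varepsilon t})u^*-Kz,\qquad z=x-(1-e^{-\varepsilon t})x^*,\qquad\varepsilon=\nu/(2C).$$

We obtain $\dot z=Nz-\varepsilon e^{-\varepsilon t}x^*$, and so

$$\|z(t)\|\le\Big(\frac r2+\frac{C\varepsilon r}{2\nu-\varepsilon}\Big)e^{-\varepsilon t}\le re^{-\varepsilon t}.$$

Thus $\|x(t)\|\le r$ and $x(t)\to x^*$.

*Part (ii).* Let $\xi_1=(1,0)^\top$. Then $\mathcal D=\{\pm\xi_1\}$, $k=R/L$, $c(-\xi_1)=0$ and $c:=c(\xi_1)=(V-E)/(Lr)$. This gives the formula for $\bar\gamma$.

The equilibria form the line $-RI_{\rm d}+XI_{\rm q}+V-E=0$, which contains $(0,-(V-E)/X)\in\mathcal S$. We can therefore choose a feasible $x^*\in\partial\mathcal S$ with $I_{\rm d}^*\le0$.

For $\gamma>\bar\gamma$, the point $z=(\gamma r/c)\xi_1$ lies outside $\mathcal S$, and $x^{*\top}(z-x^*)<0$. Hence $x=\lambda x^*+(1-\lambda)z$ lies on $\partial\mathcal S$ for some $\lambda\in(0,1)$. There $p=s\xi_1$ with $s=\gamma\rho/c$. Since $p^\top B=0$, (10) is an equality for every input. Using (9),

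$$(1-\lambda)a+\lambda b=-2ks^2+2cs\rho+\gamma(s^2-\rho^2)=\frac{\gamma\rho^2}{c^2}\big(c^2-\gamma(2k-\gamma)\big)>0.$$

So no input satisfies both constraints at $x$. ∎

## 5. Proof of Theorem 2

Write $v^*=Ve^{j\delta^*}$. We use three lemmas.

**Lemma 3** (One constraint always holds). *If $\Delta\le Rr$, then $\min\{a(x,\delta),b(x,\delta)\}\le0$ for all $x$ and all $\delta\in J$.*

**Lemma 4** (Regularity of the feedback). *If $\Delta\le Rr$, then $\hat\delta$ is well defined and continuous on $\mathbb C$. It is locally Lipschitz if $\Delta<Rr$.*

**Lemma 5** (A second equilibrium). *Assume the hypotheses of Theorem 2(iii). If a continuous angle feedback makes $x^*$ an equilibrium and gives $\langle x,\dot x\rangle\le0$ on $\partial\mathcal S$, then the closed loop has another equilibrium in $\mathcal S$.*

*Part (i), necessity.* Every input satisfies $L\dot I_{\rm d}\le-\operatorname{Re}(Zx)+V-E$. At $x_0=-r$, the right side equals $Rr+V-E$. If this is negative, every solution leaves $\mathcal S$.

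*Part (i), feasibility.* Let $E\le V+Rr$. The modulation-limited model has $k=R/L$ and $\beta\le(E-V)/L$. Thus (4) holds and $\underline\alpha\le R/L\le\bar\gamma$. At any state $x$, Theorem 1 gives a voltage $v$ with $|v|\le V$ that meets both constraints.

Choose $w\neq0$ perpendicular to $x$, with its sign fixed so that $\langle x-x^*,w\rangle\le0$. Moving $v$ in the direction $w$ increases neither $a$ nor $b$, and eventually reaches the circle $|v|=V$. This gives a feasible angle.

*Part (i), trajectories.* Fix $\gamma\in(0,R/L)$ and let $\varepsilon=R/L-\gamma$. The inequalities $a\le0$ and $b\le\varepsilon W$ imply (3). We claim that each $x\in\mathcal S\setminus\{x^*\}$ has a neighborhood on which one constant angle satisfies both.

The feasible angle found above has $b<\varepsilon W$ at $x$. If $a<0$ at this angle or at arbitrarily close ones, the claim follows by continuity. Otherwise the angle is a local, and hence global, minimizer of the sinusoid (5), with value zero. Then

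$$0=-2V|x|-2E\operatorname{Re}x-R(|x|^2+r^2)\le2(E-V)|x|-R(|x|^2+r^2)\le-R(|x|-r)^2.$$

This forces $x=-r$, $E=V+Rr$ and $e^{j\delta}=1$. In that case $La(y,0)=-R|y+r|^2\le0$ for every $y$, so the claim holds again.

Let $T(x)$ be the supremum of the durations, at most $1$, for which some constant angle maintains both inequalities starting from $x$. By the claim, $T$ is locally bounded away from zero on $\mathcal S\setminus\{x^*\}$. Hold a suitable angle for time $T(x)/2$, and repeat. If the sampling times accumulate at a finite time, the state converges because its speed is bounded, and the limit can only be $x^*$. Once $x^*$ is reached, apply $\delta^*$. The resulting input achieves (3).

*Part (ii).* By Lemma 4 and Peano's theorem, it suffices to show that $b(x,\hat\delta(x))\le0$. If $\hat\delta(x)=\delta^*$, then $Lb=-RW\le0$. Otherwise $a>0$ at every angle strictly between $\hat\delta(x)$ and $\delta^*$. Lemma 3 gives $b\le0$ at these angles, and by continuity also at $\hat\delta(x)$.

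*Part (iii).* Suppose a continuous feedback is safe and stabilizing. Safety gives $\langle x,\dot x\rangle\le0$ on $\partial\mathcal S$. The point $x^*$ is an equilibrium, since it is the limit of a trajectory of a continuous vector field. Lemma 5 then gives a constant solution in $\mathcal S$ that does not converge to $x^*$, a contradiction. ∎

### 5.1 Proof of Lemma 3

For $\delta\in J$, the closed ray from the origin at angle $\delta$ meets the segment from $E$ to $v^*$, say at $y=(1-\lambda)E+\lambda v^*$. Projection onto the direction of $v^*$ and the triangle inequality give

$$(1-\lambda)E\cos\delta^*+\lambda V\le|y|\le(1-\lambda)E+\lambda V.$$

Hence

$$|Ve^{j\delta}-y|=\big|V-|y|\big|\le(1-\lambda)\Delta\le R\rho.$$

Since $Zx^*=v^*-E$, equation (1) reads $L\dot x=-Zp+Ve^{j\delta}-y$. Therefore

$$2L\langle p,\dot x\rangle\le-2R|p|^2+2R\rho|p|\le R(\rho^2-|p|^2).$$

Lemma 1, with $\phi(s)=Rs/L$, yields $(1-\lambda)a+\lambda b\le0$. ∎

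### 5.2 Proof of Lemma 4

We take $\delta^*\ge0$. For $\delta^*<0$, reverse the orientation of $J$.

On $J$ we have $|V-E\cos\delta|\le\Delta$. The derivative $\partial_\delta a$ vanishes only when $x$ is a real multiple of $e^{j\delta}$. By (5), at every such critical angle in $J$, and also at $\delta=0$,

$$La(x,\delta)\le2\Delta|x|-R(|x|^2+r^2)\le0.\tag{11}$$

So $a(x,0)\le0$, and $a(x,\cdot)$ has no positive local maximum in the interior of $J$. It follows that $\{\delta\in J:a(x,\delta)\le0\}$ is the nonempty interval $[0,\hat\delta(x)]$.

Continuity of $a$ makes $\hat\delta$ upper semicontinuous. Lower semicontinuity is immediate where $\hat\delta(x)=0$. Elsewhere, note that the zeros of $a(x,\cdot)$ are isolated. Angles slightly below $\hat\delta(x)$ therefore have $a<0$ and remain feasible at nearby states. Hence $\hat\delta$ is continuous.

Now let $\Delta<Rr$, so that the last inequality in (11) is strict. If $a(x,\delta^*)<0$, then $\hat\delta=\delta^*$ near $x$. Otherwise $a(x,\hat\delta(x))=0$. By (11), this angle is neither zero nor critical. Since $a\le0$ to its left, $\partial_\delta a>0$ there. The implicit function theorem gives a smooth local root $\zeta$ of $a=0$, and $\hat\delta=\min(\delta^*,\zeta)$ near $x$. This function is locally Lipschitz. ∎

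### 5.3 Proof of Lemma 5

Suppose $x^*$ is the only equilibrium. Since $\mathcal S$ is simply connected, the feedback lifts to a continuous function $\delta:\mathcal S\to\mathbb R$ with $\delta(x^*)=\delta^*$. Let $g(x)=E+Zx$, so that $L\dot x=Ve^{j\delta(x)}-g(x)$.

Write $Z=|Z|e^{j\psi}$ and $v^*-E=|Z|re^{j\chi}$, with $\psi\in(0,\pi/2)$ and $\chi\in(0,\pi)$. Then

$$V-E\cos\delta^*+jE\sin\delta^*=|Z|re^{j(\chi-\delta^*)}.$$

The imaginary part is positive, and the real part exceeds $Rr=|Z|r\cos\psi$. Hence

$$0<\chi-\delta^*<\psi.\tag{12}$$

We follow $\delta$ along two paths from $x^*$ to $\tilde x=(Ve^{-j\delta^*}-E)/Z$.

The first path is the boundary arc $x_\tau=re^{j(\tau-\psi)}$, for $\tau\in[\chi,2\pi-\chi]$. Along it, $|g(x_\tau)|=\big|E+|Z|re^{j\tau}\big|\le V$. Let $\theta(\tau)=\delta(x_\tau)-(\tau-\psi)$. The boundary inequality becomes

$$V\cos\theta(\tau)\le\langle x_\tau/r,\ g(x_\tau)\rangle.\tag{13}$$

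By (12), $\theta(\chi)>0$. If $\theta(\tau)=0$ for some later $\tau$, then (13) and $|g(x_\tau)|\le V$ force $g(x_\tau)=Vx_\tau/r=Ve^{j\delta(x_\tau)}$. This would be a second equilibrium, so $\theta>0$ on the whole arc.

At the endpoint $\tilde x$, (13) reads $\cos\theta\le\cos(\chi+\psi-\delta^*)$. By (12), $\chi+\psi-\delta^*\in(0,\pi)$. Since $\theta>0$, we get $\theta(2\pi-\chi)\ge\chi+\psi-\delta^*$, that is,

$$\delta(\tilde x)\ge2\pi-\delta^*.\tag{14}$$

The second path is $y_\sigma=(Ve^{j\sigma}-E)/Z$, for $|\sigma|\le\delta^*$. It lies in $\mathcal S$ because $|y_\sigma|$ increases with $|\sigma|$. The function $\delta(y_\sigma)-\sigma$ is zero at $\sigma=\delta^*$, and by (14) it is at least $2\pi$ at $\sigma=-\delta^*$. It therefore equals $2\pi$ at some $\sigma\in[-\delta^*,\delta^*)$. There $Ve^{j\delta(y_\sigma)}=g(y_\sigma)$ and $y_\sigma\neq x^*$, a contradiction. ∎

## 6. Numerical Examples

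### 6.1 A resistive filter

The inverter in [1] has $V=E=120$ V, $R=1.3\ \Omega$, $L=3.5$ mH, $\omega=2\pi\cdot60$ rad/s and $r=5$ A. For the small-angle model, Theorem 1 gives $\bar\gamma=2R/L\approx743\ {\rm s}^{-1}$. This remains true when the angle is restricted to any closed interval that contains $0$ and $u^*$.

For the nonlinear model, every feasible reference has $\Delta<0.36$ V, while $Rr=6.5$ V. The feedback (6) is therefore locally Lipschitz and achieves (3) with $\gamma=R/L\approx371\ {\rm s}^{-1}$. It has neither the limit violation nor the steady-state offset that [1] reports for its linear filter on this model. If the grid voltage takes a different known value, (7) holds for $E$ between approximately $113.7$ V and $126.5$ V.

### 6.2 A low-loss filter

Take $V=E=1$, $R=0.01$, $X=0.15$ and $r=1.2$ in per unit, and consider the reference with $\delta^*>0$ on the current limit. Then

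$$V-E\cos\delta^*=\frac{|Z|^2r^2}{2V}\approx0.0163>0.012=Rr.$$

The small-angle model admits a safe and stabilizing linear feedback [1]. By Theorem 2(iii), the nonlinear model admits no continuous static one. The reference can still be safely tracked by switching the angle, as in Theorem 2(i), or by allowing the voltage magnitude to drop, as in Theorem 1.

## 7. Conclusions

For affine systems with a magnitude limit and compact convex or polyhedral inputs, condition (4) decides whether the safety filter can be made feasible at every state with an exponential rate. The rate it provides is sharp in general. For the nonlinear inverter with angle-only control, safe tracking is possible exactly when $E\le V+Rr$. When $|V-E|<|Z|r<V+E$, continuous static feedback covers all feasible references exactly in the range (7). All results assume known parameters and, for the inverter, a stiff grid. Parameter uncertainty, limits on the rate of the angle, and networks of inverters remain to be studied.
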